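# Decomposition of balanced matrices into few blocky matrices

Claude

*Autonomous unpublished manuscript*

A (0, 1) matrix is *blocky* if its ones form all-ones submatrices, no two of which share a row or a column. Such a matrix is trivially totally unimodular.

We show that every balanced (0, 1) matrix with $n$ columns is the sum of $2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$ blocky matrices. Up to signs, the same holds for balanced $(0,\pm1)$ matrices.

It follows that a fractional solution of a balanced system, with arbitrary right-hand side, can be rounded with no loss in the objective and with error $n^{o(1)}$ in each constraint. It also follows that there are at most $2^{n^{1+o(1)}}$ balanced (0, 1) matrices of order $n$.

*Key words:* Balanced matrices, decomposition, integer rounding, discrepancy, induced subdivisions.

## 1. Introduction

### 1.1. The main result and its implications

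A $(0,\pm1)$ matrix is *balanced* if the entries of every square submatrix with two nonzeros in each row and column sum to a multiple of four. A (0, 1) matrix is *blocky* if, after permuting rows and columns, it has the form

$$\begin{pmatrix}J_1&&&\\&\ddots&&\\&&J_p&\\&&&0\end{pmatrix},$$

where the $J_i$ are rectangular matrices of ones and the zero block may be absent. A *signed blocky* matrix arises from a blocky matrix by multiplying some rows and columns by $-1$.

Throughout, logarithms have base 2, $n\ge16$, and $\omega(n)=\sqrt{\log n\,\log\log n}$. Our main result is the following.

**Theorem 1.1.** *There is an absolute constant $c_0$ such that, with $K=K(n)=2^{c_0\omega(n)}$, every balanced (0, 1) matrix with $n$ columns is the sum of at most $K$ blocky matrices. Every balanced $(0,\pm1)$ matrix with $n$ columns is the sum of at most $K$ signed blocky matrices with disjoint supports.*

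The number of rows is unrestricted, and $K$ grows more slowly than any positive power of $n$. It cannot be replaced by a constant, see Section 8. In Section 7 we derive three consequences.

(a) Let $A$ be balanced with $n$ columns, and let $x,w\in\mathbb R^n$. The components of $x$ can be rounded up or down to give an integer vector $z$ with $wz\ge wx$ and $\|Az-Ax\|_\infty\le K^2$.

(b) A balanced matrix of order $n$ has determinant at most $K^n=n^{o(n)}$ in absolute value.

(c) The rows and columns of a balanced (0, 1) matrix of order $n$ can be given labels of $n^{o(1)}$ bits, so that each entry is determined by its two labels. There are at most $2^{n^{1+o(1)}}$ such matrices.

Theorem 1.1 follows from a more general statement, Theorem 6.2. It concerns bipartite graphs that exclude two kinds of induced subgraph: the bipartite complement of a fixed matching, and certain subdivisions of a fixed complete bipartite graph.

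### 1.2. Balanced matrices

Berge (1972) proved that packing and covering polytopes with a balanced (0, 1) matrix and unit right-hand side are integral. Integrality for all integral right-hand sides requires total unimodularity. The same gap appears in terms of colorings. The columns of a totally unimodular (0, 1) matrix have a bicoloring that splits the ones of each row as evenly as possible (Ghouila-Houri, 1962). For a balanced matrix, Berge's bicoloring ensures only that each row with at least two ones sees both colors. Statement (a) shows that the stronger properties hold for balanced matrices up to an additive error $n^{o(1)}$.

Conforti and Rao (1992) proved a star cutset theorem for *linear* balanced matrices, those with no $2\times2$ submatrix of ones. Their aim was a description of all balanced matrices in terms of elementary ones. Cutset theorems for the whole class were obtained by Conforti, Cornuéjols and Rao (1999), by Conforti, Cornuéjols, Kapoor and Vušković (2001), and by Chudnovsky and Seymour (2008). These theorems do not appear to bound rounding errors or the size of the class. For instance, appending a row of ones to any balanced (0, 1) matrix with at least two rows preserves balancedness and creates a star cutset. Theorem 1.1 is a decomposition of a different kind. It gives a necessary condition for balancedness, not a characterization.

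Strong bounds were known for two subclasses. Aboulker et al. (2014) showed that a linear balanced matrix has a row or column with at most two ones. It is therefore a sum of four blocky matrices, see Tomon (2025, Claim 2.2). For totally balanced matrices of order $n$, Spinrad (1995) obtained the count $2^{\Theta(n\log^2n)}$, and Chakraborty and Jo (2026) found labels of $O(\log^2n)$ bits.

For general balanced (0, 1) matrices, the best earlier bounds known to us use only the fact that $j$ columns carry $O(j^2)$ distinct rows. This gives rounding error $O(n^{1/4})$ (Matoušek, 1995). It also gives labels of $O(\sqrt n\log n)$ bits and the count $2^{O(n^{3/2}\log n)}$ (Alon, 2024). Our results lower the exponents $1/4$, $1/2$ and $3/2$ to their optimal values $0$, $0$ and $1$.

The term "blocky" is taken from Hambardzumyan, Hatami and Hatami (2023). We use balancedness only to exclude the odd wheels and 3-path configurations of Truemper (1982). Kühn and Osthus (2004) and Chudnovsky, Scott, Seymour and Spirkl (2021) found induced subdivisions in sparse graphs under other hypotheses. Here we must also prescribe the side of the bipartition on which each branch node lies.

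Several tools are standard. These are $\varepsilon$-nets (Haussler and Welzl, 1987), the passage to an extremal subgraph that expands (Komlós and Szemerédi, 1996), ball growing, and random sampling for unique coverage (see Demaine et al., 2008).

## 2. Definitions and notation

The graph $G(R,C;E)$ of a matrix has a node for each row, a node for each column, and an edge for each nonzero entry. All graphs are bipartite, and "contains" refers to induced subgraphs. A *hole* is a chordless cycle. For a node set $U$, let $N(U)$ be the set of nodes with a neighbor in $U$, and let $N[U]=U\cup N(U)$. Two node sets are *anticomplete* if they are disjoint and no edge joins them.

For $X\subseteq R$ and $Y\subseteq C$, the *rectangle* $X\times Y$ is the subgraph induced by $X\cup Y$. Its *size* is
$$s(X\times Y)=\sqrt{|X||Y|}.$$
By the Cauchy–Schwarz inequality, node-disjoint rectangles of $G$ have total size at most $s(G)$. A *block* is a rectangle that is complete bipartite.

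A family of rectangles *splits* $G$ if each edge of $G$ lies in exactly one of them. The *cost* $\varphi(G)$ is the least total size of a family of blocks that splits $G$. Clearly

$$\varphi(G)\le\sum_{P\in\mathcal P}\varphi(P)\quad\text{whenever }\mathcal P\text{ splits }G.\tag{1}$$

A *co-matching of order $h$* consists of rows $r_1,\dots,r_h$ and columns $c_1,\dots,c_h$, where $r_i$ is adjacent to $c_j$ exactly when $i\ne j$. If $G$ contains none, then no $h$ nodes on one side have all their subsets cut out by neighborhoods. The lemma of Sauer (1972) then gives, for each set $S$ on one side,

$$|\{N(v)\cap S: v\text{ on the other side}\}|\le(|S|+1)^h.\tag{2}$$

A *$t$-frame* is an induced subdivision of $K_{t,t}$ in which every edge is subdivided, one class of branch nodes consists of rows, and the other consists of columns. The $2t$ branch nodes are its *centers*.

**Lemma 2.1.** *The graph of a balanced $(0,\pm1)$ matrix contains no co-matching of order 4 and no 3-frame.*

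**Proof.** Give each edge its matrix entry as weight. Every hole has weight $0$ modulo 4.

In a co-matching of order 4, the nodes with indices 1, 2, 3 form a hole of length six. Row $r_4$ forms three holes of length four with it. Their weights add up to the weight of the long hole plus twice the total weight of the three edges at $r_4$. That total is odd, a contradiction.

A 3-frame with centers $r_i,c_i$ contains three paths from $r_1$ to $c_1$: the direct one, one through $c_2,r_2$, and one through $c_3,r_3$. Any two of them form a hole. All three have odd weight, so two have the same weight modulo 4. Their hole has weight 2 modulo 4, a contradiction. □

In Sections 3 to 6, graphs have at most $n$ nodes and $k=\lceil\log n\rceil$.

## 3. Graphs without a large co-matching

In this section we split a graph with no large co-matching into simpler rectangles. For $0<\gamma<1$, a rectangle $P$ of $G$ is *$\gamma$-small* if $s(P)\le\sqrt\gamma\,s(G)$. It is *$\gamma$-sparse* if each of its rows has at most $\gamma|C|$ neighbors in $P$ and each of its columns has at most $\gamma|R|$ neighbors in $P$.

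**Lemma 3.1.** *For each $h\ge2$ there is a constant $d_h$ with the following property. If $G$ contains no co-matching of order $h$ and $0<\gamma<1$, then $G$ is split by a family $\mathcal A\cup\mathcal B$ such that:*

(i) *$|\mathcal A|\le(k/\gamma)^{d_h}$, and no member of $\mathcal A$ contains a co-matching of order $h-1$;*

(ii) *each member of $\mathcal B$ is $\gamma$-small or $\gamma$-sparse, and the total size of $\mathcal B$ is at most $(2k+2)s(G)$.*

**Proof.** We use the following observation twice. If a row $a$ and a column $b$ are nonadjacent, then $N(b)\times N(a)$ contains no co-matching of order $h-1$, since $a$ and $b$ would extend it.

Let $\alpha=\gamma^2/h$. There is a set $S$ of at most $\lceil2k/\alpha\rceil$ columns that meets every set $N(r)\setminus N(r')$, $r,r'\in R$, with more than $\alpha|C|$ elements. Indeed, that many independent random columns miss a given such set with probability less than $n^{-2}$.

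Group the rows by their neighborhoods in $S$, and let $T$ contain one representative of each group. For a row $r$ and a column $c$, define
$$I(r)=\{a\in T:N(r)\cap S\subseteq N(a)\},\qquad I(c)=N(c)\cap T.$$
The set $I(r)$ contains the representative of $r$. Hence two rows have the same set $I(r)$ exactly when they lie in the same group.

A *cell* is a rectangle formed by all rows with a given $I(r)$ and all columns with a given $I(c)$. Two applications of (2) show that there are at most $(k/\gamma)^{d_h}$ cells, for a suitable $d_h$. Each cell will contribute at most one member to $\mathcal A$. There are three cases.

*Case 1. Cells with $|I(r)|\le|I(c)|$ and $I(r)\ne I(c)$.*

Choose $a\in I(c)\setminus I(r)$, and then $b\in(N(r)\cap S)\setminus N(a)$. The cell lies in $N(b)\times N(a)$, and we put it in $\mathcal A$.

*Case 2. Cells with $I(r)=I(c)$.*

These cells are node-disjoint. Let $X\times Y$ be one of them. The representative of $X$ is adjacent to all of $Y$. By the choice of $S$, each row of $X$ therefore has at most $\alpha|C|$ non-neighbors in $Y$. Let $Y_0$ be the set of columns of $Y$ with more than $\gamma|R|$ non-neighbors in $X$. Counting non-edges gives $|Y_0|\le\gamma|C|$.

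If $X\times(Y\setminus Y_0)$ is a block, let $X'=X$ and $Y'=Y\setminus Y_0$. Otherwise choose nonadjacent $a\in X$ and $b\in Y\setminus Y_0$, and let $X'=X\cap N(b)$ and $Y'=Y\cap N(a)$. In both situations $X'\times Y'$ has no co-matching of order $h-1$, and we put it in $\mathcal A$.

Also $|X\setminus X'|\le\gamma|R|$ and $|Y\setminus Y'|\le\gamma|C|$. We put the $\gamma$-small rectangles $(X\setminus X')\times Y$ and $X'\times(Y\setminus Y')$ in $\mathcal B$. Over all cells of this case, their total size is at most $2s(G)$.

*Case 3. Cells with $|I(r)|>|I(c)|$.*

We treat these cells together. Write the numbers $|I(r)|$ and $|I(c)|$ with $k$ binary digits. For a binary word $u$ of length less than $k$, let $X_u$ be the set of rows whose number begins with $u1$. Let $Y_u$ be the set of columns whose number begins with $u0$.

The rectangles $X_u\times Y_u$ partition the pairs $(r,c)$ with $|I(r)|>|I(c)|$. Words of equal length give node-disjoint rectangles, so the total size is at most $k\,s(G)$.

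Fix $r\in X_u$. Let $I'$ be a minimal subset of $I(r)$ with the same common neighbors in $C$ as $I(r)$. For each $a\in I'$, minimality gives a column adjacent to every member of $I'$ except $a$. Hence $|I'|<h$.

A column $c\in Y_u$ is not adjacent to all of $I(r)$. So each neighbor of $r$ in $Y_u$ lies in $N(r)\setminus N(a)$ for some $a\in I'$. These sets miss $S$, and thus $r$ has at most $h\alpha|C|=\gamma^2|C|$ neighbors in $Y_u$.

It follows that at most $\gamma|C|$ columns of $Y_u$ have more than $\gamma|R|$ neighbors in $X_u$. Separating these columns divides $X_u\times Y_u$ into a $\gamma$-small and a $\gamma$-sparse rectangle. We put both in $\mathcal B$. This case contributes total size at most $2k\,s(G)$. □

## 4. Irreducible graphs

Fix $0<\eta\le1$. In this section we show that a graph which cannot be split economically has good expansion.

**Definition 4.1.** A graph $G$ with at least one edge is *irreducible* if every family $\mathcal P$ that splits $G$ satisfies $\sum_{P\in\mathcal P}s(P)^{1+\eta}\ge s(G)^{1+\eta}$.

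Let $\mu$ be the probability measure on the nodes that gives each row mass $1/(2|R|)$ and each column mass $1/(2|C|)$. Then
$$\frac{s(X\times Y)}{s(G)}=2\sqrt{\mu(X)\mu(Y)}\le\mu(X\cup Y).\tag{3}$$
We call this ratio the *relative size* of the rectangle. Put
$$\lambda=\eta^2/16,\qquad L=\lceil4(k+1)/\lambda\rceil.$$
Every node has measure at least $1/(2n)$, and $(1+\lambda/2)^L>2n$. So the measure of a nonempty set cannot grow by a factor $1+\lambda/2$ in each of $L$ successive steps.

**Lemma 4.2.** *Let $G$ be irreducible.*

(i) *If $Y$ is a nonempty set of nodes on one side, then $\mu(N(Y))\ge\frac14\mu(Y)^{1-\eta}$.*

(ii) *If $U$ is a node set with $\mu(U)\le\frac12$, then $\mu(N[U])\ge(1+\lambda)\mu(U)$.*

**Proof.** (i) Assume $Y\subseteq C$. The rectangles $N(Y)\times Y$ and $G-Y$ split $G$, and the second has relative size at most $1-\mu(Y)$. Irreducibility and (3) give
$$4\mu(N(Y))\mu(Y)\ge\mu(Y)^{2/(1+\eta)}\ge\mu(Y)^{2-\eta}.$$

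(ii) Let $x=\mu(U)>0$ and $y=\mu(N[U]\setminus U)$. Split $G$ into $G[U]$, $G-U$, and the two rectangles between $U$ and $N[U]\setminus U$. By Cauchy–Schwarz, the last two have total relative size at most $2\sqrt{xy}$. Hence
$$x^{1+\eta}+(1-x)+2\sqrt{xy}\ge1.$$
Therefore $2\sqrt{y/x}\ge1-2^{-\eta}\ge\eta/2$, that is, $y\ge\lambda x$. □

**Lemma 4.3.** *Let $G$ be irreducible.*

(i) *Let $B\neq\emptyset$ and $F$ be disjoint node sets with $\mu(F)\le\lambda\mu(B)/2$. The nodes within distance $L$ of $B$ in $G-F$ have measure greater than $\frac12$.*

(ii) *Let $\mu(D)\le\lambda/16$ and $H=G-D$. For some node $z$ of $H$, the columns within distance $L+1$ of $z$ in $H$ have measure greater than $\lambda/16$.*

**Proof.** (i) As long as a ball around $B$ in $G-F$ has measure at most $\frac12$, Lemma 4.2(ii) shows that the next ball is larger by a factor of at least $1+\lambda/2$. This cannot happen $L$ times.

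(ii) Suppose first that every ball of radius $L$ around a node of $H$ has measure at most $\frac14$. Choose $U\subseteq V(H)$ maximal, possibly empty, subject to
$$\mu(U)\le\tfrac12,\qquad\mu(N_H[U])\le(1+\lambda/2)\mu(U).$$
By Lemma 4.2(ii), $\lambda\mu(U)/2\le\mu(D)$, so $\mu(U)\le\frac18$. Take a node of $H-U$, and let $B_j$ be the ball of radius $j$ around it in $H-U$. For some $j<L$ we have $\mu(B_{j+1})\le(1+\lambda/2)\mu(B_j)$. Since $N_H[U\cup B_j]\subseteq N_H[U]\cup B_{j+1}$, the set $U\cup B_j$ contradicts the maximality of $U$.

So some ball of radius $L$ in $H$ has measure greater than $\frac14$. If its columns have measure greater than $\frac18$, we are done. Otherwise its set $X$ of rows satisfies $\frac18<\mu(X)\le\frac12$. Lemma 4.2(ii) then gives $\mu(N(X)\setminus D)>\lambda/8-\lambda/16$. □

## 5. Legs and frames

The main result of this section is that an irreducible graph with small neighborhoods contains a $t$-frame. Fix $t\ge2$ and define
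$$M=(L+1)(k+1),\qquad\delta=\frac{\lambda}{16M},\qquad q=\frac1{10}\left(\frac{\delta}{400\,t(k+1)}\right)^{1/\eta},$$
$$\kappa=\frac{\lambda}{64},\qquad\varepsilon=\frac{\kappa^{t^2+1}q}{t^2L}.$$
Note that $\varepsilon\le q\le\delta\le\lambda/16$.

### 5.1. A center on a prescribed side

**Definition 5.1.** A *leg* at a node $v$ is a node set $Q$, not containing $v$, in which every node is joined to a neighbor of $v$ by a path of length at most $L$ inside $Q$.

**Lemma 5.2.** *Let $G$ be irreducible, with $\mu(N[v])\le\varepsilon$ for every node $v$. Let $\mu(D_0)\le q$. Then $G-D_0$ contains a row $r$ and pairwise anticomplete legs $Q_1,\dots,Q_t$ at $r$ with $\mu(N[Q_i])\ge q$ for all $i$. The same holds with a column in place of a row.*

**Proof.** By symmetry we treat only rows. Neighborhoods without a subscript are taken in $G$. The plan is to construct a random set of columns that rarely contains any given column, but often meets the neighborhood of some row.

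A *stage* is a pair $(\rho,\theta)$ with $\rho\in\{0,\dots,L\}$ and $\theta\in\{2^{-k},\dots,\frac12,1\}$. Order the $M$ stages by increasing $\rho$, and then by increasing $\theta$.

For an induced subgraph $H$ and a node $u$ of $H$, let $B_H(u,\rho)$ be the set of columns within distance $\rho$ of $u$ in $H$. At stage $(\rho,\theta)$, choose a node $z$ of $G$ according to $\mu$. Independently, form a set $W$ by taking each node of $H$ with probability $\theta$, all choices being independent. Let
$$Y=\bigcup_{u\in W\cap N_H[z]}B_H(u,\rho),$$
with $Y=\emptyset$ if $z$ is not in $H$. For each node $v$ of $H$, put
$$a(v)=\Pr(v\in Y),\qquad b(v)=\mathbb E(\mu(Y)\mid z=v).$$
Then
$$\sum_v\mu(v)a(v)=\sum_v\mu(v)b(v)=\mathbb E\mu(Y).\tag{4}$$
Call the stage *light in $H$* if $a(v)\le q$ and $b(v)\le q$ for every node $v$ of $H$. Deleting nodes from $H$ cannot increase $a$ or $b$, so it preserves lightness.

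*Claim 1. Suppose all stages before $(\rho,\theta)$ are light in $H$. Then $\mu(B_H(u,\rho))\le q$ for all $u$, and $a,b\le2q$ at stage $(\rho,\theta)$. If $\theta=2^{-k}$, this stage is light as well.*

*Proof.* For $\rho=0$, the first assertion follows from $\mu(u)\le\varepsilon$. For $\rho\ge1$, it holds because $Y=B_H(z,\rho)$ at the light stage $(\rho-1,1)$.

If $\theta=2^{-k}\le1/n$, then $b(v)\le n\theta q\le q$ and $a(v)\le\theta\sum_u\mu(N[u])\le\varepsilon$. Otherwise the preceding stage is $(\rho,\theta/2)$. Given $z$, a column lies in $Y$ with probability $1-(1-\theta)^m$, where $m$ does not depend on $\theta$. This function of $\theta$ is concave and vanishes at 0. So doubling $\theta$ at most doubles $a$ and $b$, and the claim follows.

*Claim 2. There are an induced subgraph $H$ of $G-D_0$ and a stage at which $\mathbb E\mu(Y)>\delta q/2$, all earlier stages being light in $H$.*

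*Proof.* Take the largest $j\le M$ for which there is a set $D\supseteq D_0$ with $\mu(D)\le j\delta$ such that the first $j$ stages are light in $H=G-D$. Claim 1, with $D=D_0$, shows that $j=1$ is admissible. Lemma 4.3(ii) shows that the last stage is not light in $H$, so $j<M$.

At stage $j+1$, the nodes with $a(v)>q$ or $b(v)>q$ have measure greater than $\delta$. Otherwise we could add them to $D$ and increase $j$. Now (4) gives $2\,\mathbb E\mu(Y)>\delta q$, which proves the claim.

Fix this graph $H$ and this stage $(\rho,\theta)$.

*Claim 3. Some row $r\notin D_0$ satisfies $\Pr(N(r)\cap Y\ne\emptyset)\ge24\,t(k+1)q$.*

*Proof.* Condition on a node $z$ of $H$, and list $N_H[z]$ as $u_1,u_2,\dots$. Build $Y$ in this order, and let $\xi_i$ be the measure added at step $i$. Then $\xi_i\le q$ by Claim 1. Let $Z_i$ be the measure of the union of the sets $B_H(u_j,\rho)$ with $j>i$ and $u_j\in W$. Then
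$$\mu(Y)^2=\sum_i\xi_i\Big(\xi_i+2\sum_{j>i}\xi_j\Big)\le\sum_i\xi_i(q+2Z_i).$$
Given $z$, the variable $Z_i$ is independent of $\xi_i$ and has mean at most $b(z)\le2q$. Averaging over $z$ gives $\mathbb E\,\mu(Y)^2\le5q\,\mathbb E\mu(Y)$.

Hence the outcomes with $\mu(Y)\le10q$ contribute at least half of $\mathbb E\mu(Y)$. Applying Lemma 4.2(i) to these outcomes, we obtain
$$\mathbb E\mu(N(Y))\ge\frac14(10q)^{-\eta}\,\frac{\delta q}{4}=25\,t(k+1)q.$$
The left side equals $\sum_{r\in R}\mu(r)\Pr(N(r)\cap Y\ne\emptyset)$. The rows of $D_0$ contribute at most $q$ to this sum, and the claim follows. The row $r$ need not belong to $H$.

*Claim 4. There are a set $U\subseteq N(r)\cap V(H)$ and disjoint subsets $U_1,\dots,U_t$ of $U$ with the following property. For each $i$, with probability at least $q$, the set $U\cap Y$ is a single column and that column lies in $U_i$.*

*Proof.* Choose $j$ uniformly from $\{1,\dots,k+1\}$. Put each node of $N(r)\cap V(H)$ in $U$ independently with probability $2^{-j}$. Suppose that $|N(r)\cap Y|=m\ge1$. For the value of $j$ with $2^{j-2}<m\le2^{j-1}$, the probability that $|U\cap Y|=1$ is
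$$m2^{-j}(1-2^{-j})^{m-1}\ge\tfrac18.$$
By Claim 3, some fixed $U$ therefore has $\Pr(|U\cap Y|=1)\ge3tq$.

The events $U\cap Y=\{c\}$, for $c\in U$, are disjoint, and each has probability at most $a(c)\le2q$. So we can greedily form $t$ groups of them, each with total probability in $[q,3q)$. This proves the claim.

Let $d$ denote distance in $H$, and define
$$Q_i=\{u\in V(H):d(u,U_i)\le\rho\ \text{ and }\ d(u,U_i)<d(u,U\setminus U_i)\}.$$
A shortest path from a node of $Q_i$ to $U_i$ stays in $Q_i$. If $r$ belongs to $H$, it is at distance 1 from both $U_i$ and $U\setminus U_i$, so $r\notin Q_i$. Thus $Q_i$ is a leg at $r$.

The legs are clearly disjoint. Suppose $u\in Q_i$ is adjacent to $u'\in Q_j$, where $i\ne j$. Then
$$d(u,U_i)<d(u,U_j)\le d(u',U_j)+1.$$
With the symmetric inequality, this gives $d(u,U_i)=d(u',U_j)$. But $U$ consists of columns, and $u,u'$ lie on opposite sides, so these distances have different parity. Hence the legs are pairwise anticomplete.

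Finally, suppose that $U\cap Y=\{c\}$ with $c\in U_i$. Then some $u\in W\cap N_H[z]$ is within distance $\rho$ of $c$ and of no other member of $U$. So $u\in Q_i$ and $z\in N[Q_i]$. Since $z$ has distribution $\mu$, Claim 4 gives $\mu(N[Q_i])\ge q$. □

### 5.2. Joining the legs

**Theorem 5.3.** *Let $G$ be irreducible, and suppose every node is adjacent to at most a fraction $\varepsilon$ of the other side. Then $G$ contains a $t$-frame.*

**Proof.** Every set $N(v)$ has measure at most $\varepsilon/2$. By Lemma 4.2(i) no node is isolated, so every node lies in such a set. Hence $\mu(N[v])\le\varepsilon$ for all $v$.

Number the edges of $K_{t,t}$ as $e=1,\dots,t^2$, and put $p_e=\kappa^eq$. We choose $t$ row centers and $t$ column centers one at a time by Lemma 5.2. At each step, $D_0$ is the closed neighborhood of all centers and legs already chosen.

After choosing a center, assign its $t$ legs to its $t$ edges in $K_{t,t}$. Trim the leg $Q$ assigned to $e$ until
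$$p_e\le\mu(N[Q])\le2p_e.$$
To do so, repeatedly delete a node of $Q$ that is farthest, within $Q$, from the neighbors of the center. Each deletion leaves a leg and lowers $\mu(N[Q])$ by at most $\varepsilon\le p_e$.

At all times $\mu(D_0)\le2t\varepsilon+4\sum_ep_e\le9\kappa q\le q$, so Lemma 5.2 does apply. In the end the centers are pairwise nonadjacent and the legs are pairwise anticomplete. Each leg is also anticomplete to all centers but its own.

For $e=1,\dots,t^2$ in turn, we construct a connected set $P_e$ of at most $4L+3$ nodes such that:

- $P_e$ contains no center, and the centers with a neighbor in $P_e$ are exactly the two ends of $e$;
- $P_e$ is anticomplete to $P_1,\dots,P_{e-1}$ and to the legs assigned to later edges.

Let $Q,Q'$ be the two legs assigned to $e$. Let $F$ be the closed neighborhood of the union of the centers, the sets $P_1,\dots,P_{e-1}$, and the legs assigned to later edges. Then
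$$\mu(F)\le\big(2t+t^2(4L+3)\big)\varepsilon+8\kappa p_e\le16\kappa p_e=\lambda p_e/4.$$
The sets $N[Q]\setminus F$ and $N[Q']\setminus F$ each have measure at least $p_e/2$. By Lemma 4.3(i), the balls of radius $L$ around them in $G-F$ intersect. So $G-F$ contains a path of length at most $2L$ from $N[Q]$ to $N[Q']$.

Connect its ends to neighbors of the two centers by adding paths of length at most $L$ inside $Q$ and $Q'$. The resulting set $P_e$ has the required properties.

For each $e$, take a shortest path between its two centers with interior in $P_e$. These paths form a $t$-frame. □

## 6. The decomposition theorem

We first bound the cost of a graph, and then convert a cheap family of blocks into a short sum of blocky matrices. The constants hidden in $O(\cdot)$ depend only on $h$ and $t$.

**Lemma 6.1.** *Fix $h\ge1$ and $t\ge2$. If $G$ has at most $n$ nodes and contains no co-matching of order $h$ and no $t$-frame, then $\varphi(G)\le2^{O(\omega(n))}s(G)$.*

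**Proof.** Let $\eta=\sqrt{\log\log n/\log n}$, let $\varepsilon$ be as in Section 5, and put
$$\gamma=\varepsilon\,(4k+4)^{-2/\eta}.$$
The quantities $1/\lambda$, $L$ and $1/\delta$ are bounded by polynomials in $\log n$. Hence
$$\log(k/\gamma)=O(\eta^{-1}\log\log n)=O(\omega(n)).$$

Let $\Lambda_h$ be the maximum of $\varphi(G)/s(G)^{1+2\eta}$ over the graphs in the statement with both sides nonempty. Since $s(G)^{2\eta}\le n^{2\eta}=2^{2\omega(n)}$, it suffices to show that $\Lambda_h\le2^{O(\omega(n))}$. A graph with no co-matching of order 1 is a block, so $\Lambda_1\le1$. For $h\ge2$ we prove
$$\Lambda_h\le2(k/\gamma)^{d_h}\Lambda_{h-1},\tag{5}$$
and the lemma follows by induction.

Let $G$ attain $\Lambda_h$, and take $\mathcal A$ and $\mathcal B$ from Lemma 3.1. Let $P\in\mathcal B$ have an edge. Among the rectangles of $P$ of positive size, choose $P'$ to maximize $\varphi(P')/s(P')^{1+\eta}$. By (1), $P'$ is irreducible.

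We claim that $s(P')\le\sqrt{\gamma/\varepsilon}\,s(G)$. This is clear if $P$ is $\gamma$-small. Suppose $P$ is $\gamma$-sparse. Since $P'$ has no $t$-frame, Theorem 5.3 gives a node of $P'$ adjacent to more than a fraction $\varepsilon$ of the other side of $P'$. By sparsity, that side contains less than a fraction $\gamma/\varepsilon$ of the corresponding side of $G$. This proves the claim.

The choice of $P'$ and the definition of $\Lambda_h$ now give
$$\varphi(P)\le s(P)^{1+\eta}\,\Lambda_h\,s(P')^\eta\le\Lambda_h\,s(P)\,s(G)^{2\eta}\Big(\frac\gamma\varepsilon\Big)^{\eta/2}=\frac{\varphi(G)\,s(P)}{(4k+4)\,s(G)}.$$
By Lemma 3.1(ii), the members of $\mathcal B$ have total cost at most $\varphi(G)/2$. By (1) and Lemma 3.1(i),
$$\tfrac12\varphi(G)\le\sum_{P\in\mathcal A}\varphi(P)\le(k/\gamma)^{d_h}\Lambda_{h-1}\,s(G)^{1+2\eta}.$$
This is (5). □

**Theorem 6.2.** *Fix $h\ge1$ and $t\ge2$. Let $A$ be a (0, 1) matrix whose graph has at most $n$ nodes and contains no co-matching of order $h$ and no $t$-frame. Then $A$ is the sum of $2^{O(\omega(n))}$ blocky matrices.*

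**Proof.** By Lemma 6.1, there is a number $f$ with $1\le f\le2^{O(\omega(n))}$ such that $\varphi(P)\le f\,s(P)$ for every rectangle $P$ of the graph. Put $g=2^{\sqrt{\log n}}$ and $\tau=2gf$.

*Claim. Every rectangle $X\times Y$ of positive size contains a rectangle $X'\times Y'$ whose matrix is the sum of at most $\tau^4$ blocky matrices, where $|X\setminus X'|\le|X|/g$ and $|Y\setminus Y'|\le|Y|/g$.*

*Proof.* Split $X\times Y$ into blocks $X_i\times Y_i$ of least total size. With $x_i=|X_i|/|X|$ and $y_i=|Y_i|/|Y|$, we have $\sum_i\sqrt{x_iy_i}\le f$. Call a block *tall* if $x_i>\tau^2y_i$, and *wide* if $y_i>\tau^2x_i$. Then
$$\sum_{\text{wide}}x_i\le\frac f\tau,\qquad\sum_{\text{not tall}}x_i\le\tau f.$$
Remove each row that lies in a wide block, or in more than $\tau^2$ blocks that are not tall. This removes at most a fraction $2f/\tau=1/g$ of $X$. Remove columns by the symmetric rule, and call what remains $X'\times Y'$.

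All edges of tall and wide blocks have disappeared. So $X'\times Y'$ is split by the restrictions of the other blocks, and each node lies in at most $\tau^2$ of them.

At each node, number the blocks containing it. Give each edge the ordered pair of numbers that its block receives at its row and at its column. The edges with a given pair form node-disjoint blocks. There are at most $\tau^4$ pairs, and the claim follows.

Apply the claim to the whole graph, and then recursively to $(X\setminus X')\times Y$ and $X'\times(Y\setminus Y')$. Each of these has at most a fraction $1/g$ of the entries of $X\times Y$. Since $A$ has fewer than $n^2$ entries, the recursion has depth less than $2\sqrt{\log n}$. The total number of blocky matrices is at most $2^{2\sqrt{\log n}+1}\tau^4=2^{O(\omega(n))}$. □

**Proof of Theorem 1.1.** Let $A$ be balanced with $n$ columns, and let $|A|$ be the matrix of absolute values of its entries. By Lemma 2.1 and (2), $|A|$ has at most $(n+1)^4$ distinct rows. Delete repeated rows, and apply Theorem 6.2 with $h=4$, $t=3$ and node bound $n+(n+1)^4$. Repeating a row of a blocky matrix leaves it blocky. So $|A|$ is the sum of $2^{O(\omega(n))}$ blocky matrices, which necessarily have disjoint supports.

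Now restore the signs. Within a block, every $2\times2$ submatrix of $A$ has an even number of entries $-1$, because $A$ is balanced. Hence the block has rank one, and each summand is signed blocky. □

## 7. Rounding, determinants and enumeration

In this section $K=K(n)$ is the bound of Theorem 1.1.

**Corollary 7.1.** *Let $A$ be a balanced $(0,\pm1)$ matrix with $n$ columns, and let $x,w\in\mathbb R^n$. There is an integer vector $z$ with*
$$\lfloor x\rfloor\le z\le\lceil x\rceil,\qquad wz\ge wx,\qquad\|Az-Ax\|_\infty\le K^2.$$
*In particular, some $y\in\{-1,1\}^n$ satisfies $\|Ay\|_\infty\le2K^2$.*

**Proof.** From each signed blocky summand, take one row through each block. These rows form a matrix $B$ with at most $K$ nonzeros per column. Each row of $A$ is a signed sum of at most $K$ rows of $B$.

We apply the method of Beck and Fiala (1981) to $B$. Start with $z=x$. Call a row of $B$ *active* if it has more than $K$ nonzeros in positions where $z$ is fractional. While $z$ is not integral, there are fewer active rows than fractional positions. So some nonzero direction $u$, supported on these positions, is orthogonal to all active rows. Choose its sign so that $wu\ge0$, and move along it until another component becomes integral. Repeat until $z$ is integral.

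A row of $B$ keeps its value while it is active. Afterwards at most $K$ of its variables change, each by less than 1 in total. Hence $\|Bz-Bx\|_\infty\le K$, and the bound for $A$ follows. For the last assertion, take $x=\frac12\mathbf 1$ and $y=2z-\mathbf 1$. □

**Corollary 7.2.** *A balanced $(0,\pm1)$ matrix $A$ of order $n$ satisfies $|\det A|\le K^n$.*

**Proof.** The nonzero singular values of a signed blocky matrix of order $n$ are the sizes of its blocks, so their sum is at most $n$. The sum of the singular values is a norm, so for $A$ it is at most $Kn$. Now apply the inequality of the arithmetic and geometric means. □

**Corollary 7.3.** *The rows and columns of a balanced (0, 1) matrix of order $n$ have labels of at most $K\lceil\log(n+1)\rceil$ bits that determine its entries. There are at most $(n+1)^{2nK}$ such matrices.*

**Proof.** For each summand, a row or column records the number of its block, or 0 if it lies in none. An entry is 1 exactly when its row and column record the same nonzero number for some summand. □

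## 8. Concluding remarks and a conjecture

Neither exclusion in Theorem 6.2 can be dropped. The incidence graphs of generalized quadrangles give, for infinitely many $n$, graphs of girth eight with $n$ nodes on each side and $\Omega(n^{4/3})$ edges. Their spanning subgraphs contain no co-matching of order 3. The bipartite complements of these subgraphs contain no induced matching of three edges, and so no 3-frame. Each family has $2^{\Omega(n^{4/3})}$ members. By the count in Corollary 7.3, each has a member that needs $\Omega(n^{1/3}/\log n)$ blocky summands.

The same count, applied to the $2^{\Omega(n\log^2n)}$ totally balanced matrices of Spinrad (1995), shows that some balanced matrices need $\Omega(\log n)$ summands. We have not closed the gap between this bound and Theorem 1.1. Our proof also uses extremal choices, and we do not claim a polynomial algorithm for finding the decomposition.

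**Conjecture.** Every balanced (0, 1) matrix with $n$ columns is the sum of $(\log n)^{O(1)}$ blocky matrices.

The conjecture holds for linear balanced matrices, where four summands suffice. In general it would reduce the rounding error in Corollary 7.1 to a power of $\log n$.
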